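\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nosep}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ls}{\lambda^*}

\title{Multiserver-Job Mean Response Time with Finite-Variance Durations,\\ up to an Explicit Additive Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multiserver-job (MSJ) queue, each job holds several of the $k$ servers at once. For Poisson arrivals, first-come first-served (FCFS) service and phase-type durations, Grosof, Hong, Harchol-Balter and Scheller-Wolf determined mean response time up to an additive constant. Their constant is unspecified, and may depend on $k$ and on the phase structure.

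We remove the phase-type assumption and make the constant explicit. With Poisson arrivals and FCFS service, our formula holds at every stable load, for any joint distribution of server need and duration in which the duration has a finite second moment. If durations are at most $b$, the error is at most $3b$, whatever the value of $k$. For a fixed duration distribution with an exponential moment, the error is $O(\log k)$. Neither the second-moment assumption nor the order $\log k$ can be improved.

The proof gives each job an \emph{effective size}, whose conditional mean is the same in every state. It then compares the MSJ queue with two single-server queues driven by the saturated system. The comparison relies on monotonicity and needs no mixing assumption.
\end{abstract}

\section{Introduction}

Jobs in computing clusters often occupy many servers simultaneously. The multiserver-job (MSJ) model describes such a job by its \emph{server need} $\alpha$ and its \emph{duration} $S$. Under first-come first-served (FCFS) service, a job that does not fit blocks everything behind it. Servers can therefore sit idle while the queue is long, and methods based on conservation of work do not apply.

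\textbf{What is known:}
Let $\ls$ be the stability threshold, and let $\rho=\lambda/\ls$ be the load under Poisson arrivals of rate $\lambda$. For phase-type durations, Grosof, Hong, Harchol-Balter and Scheller-Wolf \cite[Theorem 4.2]{reset} proved that mean response time satisfies
\begin{equation}\label{eq:old}
\E[T]=\frac1{\ls}\,\frac{1+\Delta}{1-\rho}+O_\lambda(1).
\end{equation}
The constant $\Delta$ is computed from the \emph{saturated system}, in which jobs are always available. The last term is bounded in $\lambda$ for each fixed system.

\textbf{Two limitations:}
First, \eqref{eq:old} excludes deterministic, lognormal and Pareto durations, among others. The extension to general durations is left open in \cite{reset}. Second, no value is given for the error. The proof waits for two systems to reach the same state, and the probability of the event it uses can be exponentially small in the number of servers $k$. So \eqref{eq:old} gives no numerical guarantee at a given load, and it cannot be used when $k$ grows together with $\rho$. The first limitation cannot be removed by phase-type approximation alone, because the error is not known to stay bounded along the approximating sequence.

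\textbf{Our result:}
Keep Poisson arrivals and FCFS service, and assume only that $\E[S^2]<\infty$. We prove that for every $k$ and every $\lambda<\ls$,
\begin{equation}\label{eq:new}
\left|\,\E[T]-\frac1{\ls}\,\frac{(1+c^2)/2}{1-\rho}\,\right|\le 106\,B,
\qquad
B=\inf_{b\ge0}\Big\{b+\ls\,\E[S^2;S>b]\Big\}.
\end{equation}
Here $c^2$ is the asymptotic variance per job of the saturated system's makespan, divided by the square of the mean time per job. For phase-type durations, $(1+c^2)/2=1+\Delta$, so \eqref{eq:new} contains \eqref{eq:old} and bounds its error term. The server needs and the number of servers affect $B$ only through $\ls$. If $S\le b$, the right side of \eqref{eq:new} can be replaced by $3b$. For a fixed duration distribution with an exponential moment, $B=O(\log k)$.

\textbf{Sharpness:}
If $\E[S]<\infty=\E[S^2]$, we show that $\E[T]=\infty$ at all loads close to $1$. We also give systems with exponential durations whose error is at least $\frac12\ln k-O(1)$ at every fixed load.

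\textbf{Why general durations are hard:}
The saturated system now has a continuous state space, and it need not forget its initial state. Long jobs cause a further problem. The error is governed by the remaining durations at the rare times when a comparison queue is idle. Bounding these by the Cauchy--Schwarz inequality costs extra moments and gives a bound that diverges as $\rho\to1$.

\textbf{Proof structure:}
We first use monotonicity to construct a potential for the saturated system. The increase of the potential caused by a job is that job's \emph{effective size}. Effective sizes are dependent, but each has conditional mean $1/\ls$, which is enough for the Pollaczek--Khinchine formula. We then bound the MSJ waiting time above and below by two single-server queues. Finally, we control remaining durations at idle times. The main observation is that inserting a job can only reduce cumulative idleness, so long jobs are not over-represented at those times.

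The remaining sections are as follows:
\begin{itemize}
\item Section~\ref{sec:prior} reviews earlier work.
\item Section~\ref{sec:model} sets up the model and defines effective sizes.
\item Section~\ref{sec:results} states the results and works through an example.
\item Section~\ref{sec:effective} analyzes effective sizes and the two single-server queues.
\item Section~\ref{sec:reduction} reduces the MSJ queue to those queues and proves the main theorem.
\item Section~\ref{sec:ext} extends the theorem to several resources.
\end{itemize}

\section{Prior work}\label{sec:prior}

We discuss the MSJ model in Section~\ref{sec:prior-msj}, the saturated system in Section~\ref{sec:prior-sat}, and the methods that we build on in Section~\ref{sec:prior-methods}.

\subsection{Multiserver-job model}\label{sec:prior-msj}

\subsubsection{Fixed number of servers}
Exact formulas for mean response time are available for two servers with exponential durations \cite{brill,filippopoulos}. For general $k$, the closest result to ours is \eqref{eq:old}, and we take from \cite{reset} the plan of reducing response time to the saturated system.

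Baccelli, Olliaro, Ajmone Marsan and Marin \cite{mjsre} treat general durations through a stochastic recursion. They prove that it is monotone, identify the stability threshold, give sufficient conditions for finite moments, and develop sampling algorithms. We use the same recursion. To our knowledge, no formula with bounded error was known for the MSJ FCFS queue with general durations.

\subsubsection{Growing number of servers}
The many-server results of \cite{wang,hongwang} require enough spare capacity to absorb the servers wasted by blocking, so they do not reach loads near $\ls$. Grosof and Ayhan \cite{ayhan} consider exponential jobs that need either one server or all of them. They find the growth of $\ls$ and $\Delta$ in $k$, which describes response time when $\rho\to1$ first and $k\to\infty$ afterwards. Corollary~\ref{cor:joint} removes this order of limits in two of their three regimes.

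\subsection{Saturated system}\label{sec:prior-sat}
Baccelli and Foss proved the saturation rule for monotone-separable networks \cite{bf95}, and later studied moments and tails in that class \cite{bf04}. Merlet \cite{merlet} proved a central limit theorem for random monotone, translation-equivariant maps under a memory-loss assumption. We need only the asymptotic variance, which we obtain for the MSJ recursion without that assumption.

\subsection{Drift method and virtual jobs}\label{sec:prior-methods}
Correcting a quadratic test function by the solution of a Poisson equation is the idea behind relative completions in \cite{reset,mams}. It appeared earlier for Markov-modulated queues \cite{falin,dimitrov}, and is a form of martingale approximation \cite{gordin}. Our potential plays the same role, measured in time rather than in completions.

Keeping the servers busy with virtual jobs is a classical way to bound a multiserver queue. It underlies the $GI/GI/k$ bounds of \cite{gamarnik,li,hong} and the At-least-$k$ system of \cite{reset}. Our upper bound is a variant of it. Hong \cite{hong} also meets remaining durations conditioned on an empty queue. Assuming bounded mean residual life, he controls them by leaving out one server. Our insertion argument is related in spirit. It leaves out one job instead, because MSJ servers do not evolve independently. When every job needs one server, these dedicated bounds can be sharper than ours.

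\section{Model}\label{sec:model}

We write $\E[Z;A]$ for $\E[Z\ind_A]$. Inequalities between vectors are coordinatewise. So are the operations $+$, $\vee$ and $\wedge$ between a vector and a scalar.

\subsection{Multiserver-job model}
There are $k$ servers, and jobs arrive as a Poisson process of rate $\lambda$. The jobs are i.i.d.\ copies of $J=(\alpha,S)$, independent of the arrival times. Here $\alpha\in\{1,\dots,k\}$, $S>0$ and $\E[S]<\infty$. The need and the duration may be dependent. A job starts as soon as it has arrived, all earlier jobs have started, and $\alpha$ servers are free. It then holds those servers for time $S$.

A \emph{state} is a vector $x=(x_1\le\dots\le x_k)$. The coordinate $x_i$ is the earliest time at which a new job of need $i$ could start, given the jobs already scheduled. Define
\[
s_J(x)=x_\alpha,\qquad
\Phi_J(x)=\operatorname{sort}\big(\underbrace{x_\alpha+S,\dots,x_\alpha+S}_{\alpha},\,x_{\alpha+1},\dots,x_k\big).
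\]
A job $J$ that arrives at time $a$ in state $x$ starts at time $s_J(x\vee a)$ and leaves the state $\Phi_J(x\vee a)$.

\begin{lemma}\label{lem:structure}
For every job $J$:
\begin{enumerate}[label=(\alph*)]
\item The maps $s_J$ and $\Phi_J$ are nondecreasing, and they commute with adding a scalar.
\item $s_J(x)$ is a coordinate of $x$. Each coordinate of $\Phi_J(x)$ is a coordinate of $x$ or equals $s_J(x)+S$.
\item $x\vee s_J(x)\le\Phi_J(x)\le x\vee(s_J(x)+S)$, and $\max\Phi_J(x)=\max x\vee(s_J(x)+S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each claim holds before sorting, and sorting preserves coordinatewise inequalities.
\end{proof}

Any map with property (a) is $1$-Lipschitz in the maximum norm. Monotonicity also implies that the waiting time of the $n$th job in an initially empty system increases stochastically to a limit $W$. This is Loynes' construction: $W$ is the limiting wait of job $0$ as the system is started empty further and further in the past. Mean response time is $\E[T]=\E[W]+\E[S]$.

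\subsection{Saturated system}
In the saturated system all jobs are available from the beginning. Given a state $X_0\ge0$, set $t_0=0$ and
\[
t_n=s_{J_n}(X_{n-1}),\qquad X_n=\Phi_{J_n}(X_{n-1}),\qquad \xi_n=t_n-t_{n-1}.
\]
Thus $t_n$ is the start time of job $n$, and $\xi_n\ge0$. The \emph{relative state} $Y_n=X_n-t_n\ge0$ is a Markov chain. The \emph{residual} $R_n=\max Y_n$ is the longest remaining duration just after job $n$ starts.

The system starts \emph{empty} if $X_0=0$. In that case $C_n=\max X_n$ is the makespan of the first $n$ jobs. Define
\[
\gamma=\lim_{n\to\infty}\frac{\E[C_n]}{n},\qquad
\sigma^2=\lim_{n\to\infty}\frac{\Var(C_n)}{n},\qquad
c^2=\frac{\sigma^2}{\gamma^2}.
\]
By subadditivity the first limit exists, and $C_n/n\to\gamma$ almost surely and in $L^1$. Also $\E[S]/k\le\gamma\le\E[S]$. The stability threshold is $\ls=1/\gamma$ \cite[Theorem 5.1]{mjsre}, and we assume $0<\lambda<\ls$ throughout. Lemma~\ref{lem:variance} shows that the second limit exists when $\E[S^2]<\infty$.

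\subsection{Effective sizes}

\begin{lemma}\label{lem:potential}
There is a nondecreasing function $h$ on states such that $h(0)=0$, $h(x+a)=h(x)+a$ for all scalars $a$, and
\[
\E[h(\Phi_J(x))]=h(x)+\gamma\qquad\text{for every state }x.
\]
\end{lemma}
\noindent\emph{Proof deferred to Appendix~\ref{app:basic}.}
\medskip

Fix such a \emph{potential} $h$, and note that $\min x\le h(x)\le\max x$. The \emph{effective size} of job $J$ in state $x$ is $G(x,J)=h(\Phi_J(x))-h(x)$. In the saturated system we write
\[
G_n=G(Y_{n-1},J_n)=h(X_n)-h(X_{n-1})=\xi_n+h(Y_n)-h(Y_{n-1}).
\]
Lemmas~\ref{lem:structure}(c) and~\ref{lem:potential} give
\begin{equation}\label{eq:G}
0\le G_n\le\xi_n+S_n,\qquad \E[G_n\mid X_0,J_1,\dots,J_{n-1}]=\gamma,\qquad 0\le h(Y_n)\le R_n.
\end{equation}

\begin{lemma}\label{lem:stationary}
Start the saturated system empty. The laws $\frac1n\sum_{i<n}\Prob(Y_i\in\cdot)$ are tight, and any weak limit point $\pi$ is stationary. In the two-sided stationary system with marginal $\pi$, almost surely $\max X_0=t_j+S_j$ for some $j\le0$.
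\end{lemma}
\noindent\emph{Proof deferred to Appendix~\ref{app:basic}.}
\medskip

Fix one such $\pi$. We do not need it to be unique or ergodic. We write $G$ and $R$ for the effective size and the residual in the stationary system.

\section{Results}\label{sec:results}

Define the predicted mean response time $M$ and the error scale $B$ by
\[
M=\frac1{\ls}\,\frac{(1+c^2)/2}{1-\rho},\qquad
B=\inf_{b\ge0}\Big\{b+\ls\,\E[S^2;S>b]\Big\}.
\]

\begin{theorem}[Mean response time with general durations]\label{thm:main}
Consider the MSJ FCFS queue with Poisson arrivals and $\E[S^2]<\infty$. For every $k$, every joint distribution of $(\alpha,S)$ and every $\lambda<\ls$,
\[
M-106B\le\E[T]\le M+76B.
\]
If $S\le b$ almost surely, then $|\E[T]-M|\le3b$.
\end{theorem}

We will see that $M=\ls\E[G^2]/(2(1-\rho))$. So $\rho M$ is the Pollaczek--Khinchine waiting time for a single server and jobs of size $G$. The scale $B$ is a cutoff $b$, plus the mean waiting time that jobs longer than $b$ would cause, to first order and up to a factor of $2$, if each blocked the whole system. We have not optimized the numerical constants.

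For phase-type durations, both \eqref{eq:old} and Theorem~\ref{thm:main} apply. Letting $\lambda\uparrow\ls$ shows that $1+\Delta=(1+c^2)/2$. Hence the $O_\lambda(1)$ term in \eqref{eq:old} lies between $-106B$ and $76B$.

\begin{corollary}[Size of the error]\label{cor:B}
If $\E[S^p]<\infty$ for some $p\ge2$, then $B\le2(\ls\E[S^p])^{1/(p-1)}$. If $\E[e^{S/\theta}]\le2$ for some $\theta>0$, then
\[
B\le\theta\big(5+2\ln(\ls\theta)\big)\le\theta\big(5+2\ln(k\theta/\E[S])\big).
\]
\end{corollary}
\begin{proof}
For the first claim, use $\E[S^2;S>b]\le\E[S^p]/b^{p-2}$ with $b=(\ls\E[S^p])^{1/(p-1)}$. For the second, the inequality $s^2\le(4\theta/e)^2e^{s/(2\theta)}$ gives $\E[S^2;S>b]\le5\theta^2e^{-b/(2\theta)}$. Take $b=2\theta\ln(\ls\theta)$, which is nonnegative because $\gamma\le\E[S]\le\theta$.
\end{proof}

Because the error is explicit, $k$ and $\rho$ may now vary together.

\begin{corollary}[Joint scaling]\label{cor:joint}
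Suppose that each job needs all $k$ servers with probability $p$, and one server otherwise. Let the durations be exponential with fixed rates, the rate for one-server jobs being $\mu_1$. Let $k\to\infty$ and $p\to0$, with either $kp\to\infty$ or $kp$ constant. If $\rho\to1$, however slowly, then
\[
\E[T]\sim\frac{\ln(1/p)}{2\mu_1(1-\rho)}.
\]
\end{corollary}
\begin{proof}
In these regimes, \cite[Theorem 4.1]{ayhan} states that $\ls\sim\mu_1/(p\ln(1/p))$ and $\Delta\sim1/(2p)$. So $M$ has the stated asymptotics. Corollary~\ref{cor:B} gives $B=O(\ln(1/p))$, which is $o(M)$.
\end{proof}

The next theorem shows that the moment assumption is necessary, and that the logarithm in the error bound is necessary too.

\begin{theorem}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\E[S]<\infty=\E[S^2]$, then there is $\lambda_0<\ls$ such that $\E[T]=\infty$ for all $\lambda\in(\lambda_0,\ls)$.
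\item Let all durations be $\mathrm{Exp}(1)$. Let each job need $k$ servers with probability $1/k$, and one server otherwise. There is an absolute constant $c_0$ such that, for all $k\ge2$ and $\rho\in(0,1)$,
\[
M-\E[T]\ge\tfrac12\ln k-\frac{c_0}{1-\rho}.
\]
\end{enumerate}
\end{theorem}
\noindent\emph{Proof deferred to Appendices~\ref{app:moment} and~\ref{app:log}.}
\medskip

Part (a) is stated for high loads because spare servers can weaken the moment condition at lower loads, as they do in the $GI/GI/k$ queue \cite{fk}.

\subsection{Example}\label{sec:example}

In general $\gamma$ and $\sigma^2$ are defined as limits. They have a simple form when some jobs need every server. Call such a job \emph{wide}, and cut the job sequence into \emph{blocks} that each end with a wide job.

\begin{proposition}\label{prop:blocks}
Suppose that $\Prob(\alpha=k)>0$ and $\E[S^2]<\infty$. Let $N$ be the number of jobs in a block, and let $D$ be its makespan from empty. Then
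\[
\gamma=\frac{\E[D]}{\E[N]},\qquad \sigma^2=\frac{\E[(D-\gamma N)^2]}{\E[N]}.
\]
\end{proposition}
\noindent\emph{Proof deferred to Appendix~\ref{app:basic}.}
\medskip

Take the example of \cite[Section 4.1]{reset}. There $k=2$. A job needs one server for an $\mathrm{Exp}(1)$ time with probability $2/3$, and otherwise needs both servers for an exponential time of mean $2$. We find $\E[N]=3$, $\E[D]=10/3$ and $\E[(D-\gamma N)^2]=62/9$. Hence $\ls=9/10$ and $(1+c^2)/2=1.43$, in agreement with the value $\Delta=0.43$ obtained there.

Now replace the durations by the constants $1$ and $2$, which is outside the scope of \eqref{eq:old}. Then $D=2+\lceil(N-1)/2\rceil$, which gives $\ls=15/16$ and $c^2=347/640$. Theorem~\ref{thm:main} yields
\[
\left|\,\E[T]-\frac{0.8225}{1-16\lambda/15}\,\right|\le6\qquad\text{for all }\lambda<15/16.
\]

\section{Effective-size proofs}\label{sec:effective}

Throughout Sections~\ref{sec:effective} and~\ref{sec:reduction} we assume $\E[S^2]<\infty$. In this section we bound the second moment of effective sizes, and then compute the mean of two single-server queues.

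\subsection{Moments of effective sizes}

\begin{lemma}\label{lem:second}
From the empty state, $\sum_{i\le n}\E[G_i^2]\le4n\gamma B$ for every $n$. In stationarity, $\E[G^2]\le4\gamma B$. Moreover, $\gamma\le\E[S]\le2B$.
\end{lemma}
\begin{proof}
Start empty and fix $b\ge0$. Put $\xi_i'=\xi_i\ind\{\xi_i>b\}$ and $S_i'=S_i\ind\{S_i>b\}$. If $\xi_i>0$, then Lemma~\ref{lem:structure}(b) gives $t_i=t_j+S_j$ for some $j<i$, and so $\xi_i\le S_j$. Distinct such $i$ have distinct start times, and hence distinct $j$. Therefore $\sum_{i\le n}(\xi_i')^2\le\sum_{i\le n}(S_i')^2$.

By \eqref{eq:G},
\[
G_i^2\le2bG_i+G_i(\xi_i'+S_i')\le2bG_i+\tfrac12G_i^2+(\xi_i')^2+(S_i')^2.
\]
Rearranging and summing gives $\sum_{i\le n}\E[G_i^2]\le4n(b\gamma+\E[S^2;S>b])$. Taking the infimum over $b$ proves the first claim. The function $y\mapsto\E[G(y,J)^2]$ is nonnegative, and is lower semicontinuous by Fatou's lemma. So the bound passes to the weak limit $\pi$.

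Finally, let $v=\ls\E[S^2;S>b]$. Then $\E[S]\le b+\sqrt{\gamma v}\le b+(\E[S]+v)/2$, so $\E[S]\le2(b+v)$.
\end{proof}

\begin{lemma}\label{lem:variance}
The limit $\sigma^2$ exists and equals $\Var(G)$. Consequently $M=\ls\E[G^2]/(2(1-\rho))$.
\end{lemma}
\begin{proof}
Let $X_n^y$ be the state after $n$ jobs when $X_0=y\ge0$. By \eqref{eq:G}, the $G_i-\gamma$ are martingale differences, so
\[
v_n(y):=\E\big[(h(X_n^y)-h(y)-n\gamma)^2\big]=\sum_{i\le n}\E[(G_i-\gamma)^2\mid X_0=y].
\]
Use the same jobs from $y$ and from $0$. Both $h(X_n^y)-h(X_n^0)$ and $h(y)$ lie in $[0,\max y]$. Hence $|\sqrt{v_n(y)}-\sqrt{v_n(0)}|\le\max y$. Since $v_n(0)\le4n\gamma B$, it follows that $(v_n(y)-v_n(0))/n\to0$ for every $y$.

Let $Y\sim\pi$. Then $v_n(Y)/n$ is an average of conditional expectations of identically distributed integrable variables. These averages are uniformly integrable and have mean $\Var(G)$. Thus $v_n(0)/n\to\Var(G)$.

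Lastly, $0\le C_n-h(X_n^0)\le R_n\le\max_{i\le n}S_i$, and $\E[\max_{i\le n}S_i^2]=o(n)$. Therefore $\Var(C_n)/n\to\Var(G)$.
\end{proof}

\subsection{Two single-server queues}\label{sec:two}

Take the two-sided stationary saturated system. Label its jobs with the points $\dots<a_0\le0<a_1<\dots$ of an independent Poisson process of rate $\lambda$, and call $a_n$ the arrival time of job $n$. The labels do not affect the saturated schedule. For $a_n\le\tau<a_{n+1}$, write $X(\tau)=X_n$, $Y(\tau)=Y_n$ and $R(\tau)=R_n$. Define two nondecreasing \emph{clocks},
\[
K(\tau)=t_n,\qquad H(\tau)=h(X_n)=K(\tau)+h(Y(\tau)).
\]
When job $n$ arrives, $K$ jumps by $\xi_n$ and $H$ jumps by $G_n$. For a clock $A\in\{K,H\}$, let
\[
L^A(\tau)=\sup_{\tau'\le\tau}\big\{A(\tau)-A(\tau')-(\tau-\tau')\big\}
\]
be the workload of a unit-speed server whose cumulative input is $A$. Define
\[
V^K=L^K+h(Y),\qquad V^H=L^H.
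\]
We omit the superscript when a statement holds for both clocks, and omit the time argument for stationary values. Let $I(\tau',\tau]$ be the time in $(\tau',\tau]$ during which $L=0$. The jobs arriving after any fixed time are independent of the history of all these processes up to that time.

\begin{lemma}\label{lem:balance}
For either clock, $L$ is finite and stationary, and $\Prob(L=0)=1-\rho$. Also $V\ge0$, $V\le R$ on $\{L=0\}$, and
\begin{equation}\label{eq:balance}
V(\tau)-V(\tau')=H(\tau)-H(\tau')-(\tau-\tau')+I(\tau',\tau].
\end{equation}
\end{lemma}
\begin{proof}
By the ergodic theorem, the averages of $G_i$ and of $\xi_i$ over $-n<i\le0$ converge almost surely. The first limit is $\gamma$, because the $G_i-\gamma$ are orthogonal with finite variance. The difference of the two sums is $h(Y_0)-h(Y_{-n})$, which is tight. So the second limit is also $\gamma$, and $\E[\xi_i]=\gamma$. Both clocks therefore grow at rate $\rho<1$, and $L$ is finite.

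The workload satisfies $L(\tau)-L(\tau')=A(\tau)-A(\tau')-(\tau-\tau')+I(\tau',\tau]$, which gives \eqref{eq:balance}. An integrable difference of two identically distributed random variables has mean zero. Taking means gives $\Prob(L=0)=1-\rho$. The bounds on $V$ follow from \eqref{eq:G}.
\end{proof}

\begin{lemma}[Pollaczek--Khinchine formula]\label{lem:pk}
For either clock, $\E[V]=\rho M+\E[V\mid L=0]$. In particular, $\E[L^H]=\rho M$.
\end{lemma}
\begin{proof}
Let $f(0)=0$ and $f'(v)=v\wedge m$ for a constant $m$. The process $V$ falls at rate $\ind\{L>0\}$, and jumps by the effective size at each arrival. Since $f$ is Lipschitz, $f(V(1))-f(V(0))$ is integrable, and so has mean zero. Thus
\[
\E[V\wedge m;\,L>0]=\lambda\E[f(V+G)-f(V)],
\]
where $G=G(Y,J)$ for a fresh job $J$. Because $\E[G\mid V,Y]=\gamma$, this rearranges to
\[
(1-\rho)\E[V\wedge m]=\E[V\wedge m;\,L=0]+\lambda\E\int_0^G\big(s\wedge(m-V)^+\big)\,ds.
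\]
Let $m\to\infty$. By monotone convergence, the last term tends to $\lambda\E[G^2]/2=(1-\rho)\rho M$.
\end{proof}

\section{Reduction proofs}\label{sec:reduction}

Section~\ref{sec:residual} bounds the residual at idle times of the single-server queues. Section~\ref{sec:coupling} couples those queues with the MSJ queue. Section~\ref{sec:proof} combines the two.

\subsection{The residual at idle times}\label{sec:residual}

\begin{lemma}[Small residual]\label{lem:residual}
We have $\E[R]\le32B$ and, for either clock, $\E[R\mid L=0]\le72B$.
\end{lemma}

The residual belongs to a particular job, and we distinguish two cases:
\begin{itemize}
\item The job arrived recently, relative to its duration. Lemma~\ref{lem:insertion} shows that such jobs are no more common at idle times than at other times.
\item The job arrived long ago. Then many later jobs were scheduled unusually quickly, and Lemma~\ref{lem:fast} shows that this is rare even at idle times.
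\end{itemize}

\begin{lemma}[Insertion]\label{lem:insertion}
Let $\varphi$ and $w$ be nonnegative measurable functions of a job, and put
\[
\Sigma=\sum_{j\le0}\varphi(J_j)\,\ind\{a_j\ge-w(J_j)\}.
\]
For either clock, $\E[\Sigma\mid L(0)=0]\le\E[\Sigma]=\lambda\E[\varphi(J)w(J)]$.
\end{lemma}
\begin{proof}
Insert a fixed extra job $J$ at time $0$, keeping the past and all later arrivals unchanged. By Lemma~\ref{lem:structure}(c), this can only increase $X(0)$. By Lemma~\ref{lem:structure}(a), it can only increase all later states and start times. So neither $K(\tau)$ nor $H(\tau)$ decreases, for any $\tau\ge0$. Cumulative idleness is given by the reflection formula
\[
I(0,\tau]=\sup_{0\le s\le\tau}\big(s-A(s)+A(0-)-L(0-)\big)^+,
\]
so it does not increase. Without the extra job its mean is $(1-\rho)\tau$.

Let $L^{s,J}$ be the workload when $J$ is inserted at time $s$. The Mecke equation \cite[Theorem 4.1]{last} says that the mean of a nonnegative sum over the points of a Poisson process equals the integral, against the intensity, of the mean summand with that point added. Apply it on $(-r,0]$, conditionally on the history up to time $-r$, and let $r\to\infty$. Then use stationarity:
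\begin{align*}
\E[\Sigma;\,L(0)=0]
&=\lambda\E\Big[\varphi(J)\int_0^{w(J)}\Prob\big(L^{-s,J}(0)=0\mid J\big)\,ds\Big]\\
&=\lambda\E\Big[\varphi(J)\int_0^{w(J)}\Prob\big(L^{0,J}(s)=0\mid J\big)\,ds\Big]
\le\lambda(1-\rho)\E[\varphi(J)w(J)].
\end{align*}
The formula for $\E[\Sigma]$ is the same computation without the event $\{L(0)=0\}$.
\end{proof}

\begin{lemma}[Fast stretches]\label{lem:fast}
For $u>0$, let $F_u=\{\max X(0)-K(-6u/\rho)\le u\}$. For either clock,
\[
\Prob(F_u)\le(8B/u)^2,\qquad \Prob(F_u\mid L(0)=0)\le36\,(8B/u)^2.
\]
\end{lemma}
\begin{proof}
Let $w=2u/\rho$, so that $u\le w/2$. Split $(-3w,0]$ into three windows of length $w$. Each of the last two will contribute a factor $8B/u$, and the first will contribute a factor $36(1-\rho)$.

\emph{The last two windows.} For a window $(\tau,\tau+w]$, feed its jobs to an empty saturated system, and let $\widehat H$ be the potential of the final state. Since $X(\tau)\ge K(\tau)$, monotonicity gives $H(\tau+w)\ge K(\tau)+\widehat H$. On $F_u$, therefore,
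\[
\widehat H\le\max X(0)-K(-3w)\le u.
\]
Now $\widehat H=\sum_{i\le N}G_i$, where the $G_i$ are effective sizes from the empty state and $N$ is an independent Poisson variable of mean $\lambda w$. By \eqref{eq:G} and Lemma~\ref{lem:second},
\[
\E[\widehat H]=\rho w=2u,\qquad
\Var(\widehat H)=\E\sum_{i\le N}(G_i-\gamma)^2+\gamma^2\lambda w=\E\sum_{i\le N}G_i^2\le4\rho wB=8uB.
\]
Chebyshev's inequality gives $\Prob(\widehat H\le u)\le8B/u$. The values of $\widehat H$ for the last two windows are independent of each other and of the history up to time $-2w$. This proves the first bound.

\emph{The first window.} Write $V_0=V(-3w)$, $V_1=V(-2w)$ and $\Gamma=H(-2w)-H(-3w)$. On $F_u\cap\{L(0)=0\}$ we have $V(0)\le R(0)\le u$ and $\Gamma\le u$. By \eqref{eq:balance}, $V_0\le V(0)+3w$. Hence the event
\[
U=\{V_0\le7w/2,\ \Gamma\le w/2\}
\]
occurs. It is determined by the history up to time $-2w$, so it suffices to show that $\Prob(U)\le36(1-\rho)$.

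Let $f(v)=((7w/2-v)^+)^2$, and let $Z=V_0+\Gamma-w=V_1-I(-3w,-2w]$. We have $Z\ge-w$, and $f$ is $9w$-Lipschitz on $[-w,\infty)$. By stationarity,
\[
\E[f(Z)]\le\E[f(V_1)]+9w\,\E\big[I(-3w,-2w]\big]=\E[f(V_0)]+9(1-\rho)w^2.
\]
The function $f$ is convex, and on $U$ it is quadratic between $Z$ and $V_0$, where $V_0-Z\ge w/2$. So
\[
f(Z)\ge f(V_0)+f'(V_0)(Z-V_0)+\tfrac14w^2\ind_U.
\]
The middle term has nonnegative mean, because $f'\le0$ and $\E[Z-V_0\mid V_0]=-(1-\rho)w$. Comparing the two displays gives $\Prob(U)\le36(1-\rho)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
Fix $\beta>B$. By the definition of $B$, we have $\ls\E[S^2;S>\beta]\le B$. We claim that
\begin{equation}\label{eq:split}
R(0)\le\beta+\sum_{j\le0}S_j\ind\{S_j>\beta\}\,\ind\{a_j\ge-24S_j/\rho\}+\int_\beta^\infty\ind_{F_{2s}}\,ds.
\end{equation}
By Lemma~\ref{lem:stationary}, $\max X(0)=t_j+S_j$ for some $j\le0$, and then $R(0)\le S_j$. If $S_j\le\beta$, or if $a_j\ge-24S_j/\rho$, the first two terms suffice. Otherwise take any $s\in[S_j,2S_j]$. Then $a_j<-12s/\rho$, so $K(-12s/\rho)\ge t_j$ and
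\[
\max X(0)-K(-12s/\rho)\le S_j\le2s.
\]
Thus $F_{2s}$ occurs for all these $s$, and the integral is at least $S_j$. This proves \eqref{eq:split}.

By Lemma~\ref{lem:insertion}, the sum in \eqref{eq:split} has mean at most $24\ls\E[S^2;S>\beta]\le24B$, with or without conditioning on $L(0)=0$. Lemma~\ref{lem:fast} bounds the integral. We obtain
\[
\E[R]\le\beta+24B+\frac{16B^2}{\beta},\qquad
\E[R\mid L=0]\le\beta+24B+\frac{576B^2}{\beta}.
\]
Take $\beta=4B$ in the first bound and $\beta=24B$ in the second.
\end{proof}

\subsection{Couplings with the MSJ queue}\label{sec:coupling}

For the upper bound, we delete the idle periods of $L^K$ together with the jobs that arrive in them. Those jobs act as virtual jobs, which the saturated system serves and the MSJ queue does not.

\begin{lemma}[Upper bound]\label{lem:upper}
$\E[W]\le M+\gamma+\E[R\mid L^K=0]$.
\end{lemma}
\begin{proof}
Write $L=L^K$ and $V=V^K$. Let $\psi(\tau)=\tau-I(0,\tau]$ be the busy time in $(0,\tau]$. Since $K(0)=0$,
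\begin{equation}\label{eq:psi}
L(\tau)=L(0)+K(\tau)-\psi(\tau).
\end{equation}
In particular $\psi(\tau)/\tau\to\rho$ in probability, and so $\psi(\tau)\uparrow\infty$ almost surely. \emph{Keep} job $n\ge1$ if $L(a_n-)>0$, and give it the new arrival time $\psi(a_n)$.

\emph{The kept jobs form a valid input.} The keeping rule is predictable. So for any measurable $g(s,J)\ge0$ that vanishes for large $s$,
\[
\exp\Big(-\sum_{\text{kept }n:\ a_n\le\tau}g(\psi(a_n),J_n)+\lambda\int_0^{\psi(\tau)}\E\big[1-e^{-g(s,J)}\big]\,ds\Big)
\]
is a bounded martingale in $\tau$. Letting $\tau\to\infty$ identifies the Laplace functional of the retimed jobs. They form a Poisson process of rate $\lambda$ with i.i.d.\ marks distributed as $J$.

\emph{Pathwise comparison.} Feed the retimed jobs to an initially empty MSJ queue. Let $Z_n$ be its state after scheduling the kept jobs of index at most $n$, with $Z_0=0$. We claim that $Z_n\le X_n+L(0)$.

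This holds for $n=0$. A discarded job preserves it, because $X_n\ge X_{n-1}$. For a kept job, \eqref{eq:psi} gives $\psi(a_n)\le t_{n-1}+L(0)$, so
\[
Z_{n-1}\vee\psi(a_n)\le X_{n-1}+L(0).
\]
Applying $\Phi_{J_n}$ proves the claim. Applying $s_{J_n}$ shows that this job waits at most
\[
t_n+L(0)-\psi(a_n)=L(a_n-)+\xi_n.
\]

\emph{Taking means.} By \eqref{eq:G}, $\E[\xi_n\mid\text{past}]\le\gamma+h(Y_{n-1})$. So the total wait of the jobs kept by time $\tau$ has mean at most $\lambda\tau\,\E[V+\gamma;\,L>0]$.

Fix $\delta\in(0,\lambda\rho)$ and $m>0$. With probability tending to one, at least $(\lambda\rho-\delta)\tau$ jobs are kept by time $\tau$. The wait of the $i$th kept job converges in law to $W$. Truncating waits at $m$ and letting $\tau\to\infty$ gives
\[
(\lambda\rho-\delta)\,\E[W\wedge m]\le\lambda\,\E[V+\gamma;\,L>0].
\]
Hence $\E[W]\le\gamma+\E[V;\,L>0]/\rho$. By Lemma~\ref{lem:pk},
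\[
\E[V;\,L>0]=\E[V]-(1-\rho)\E[V\mid L=0]=\rho M+\rho\,\E[V\mid L=0].
\]
The subtraction is valid because $\E[V\mid L=0]\le\E[R\mid L=0]<\infty$. This proves the lemma.
\end{proof}

For the lower bound, we give the MSJ queue all of the jobs, at their original arrival times.

\begin{lemma}[Lower bound]\label{lem:lower}
$\E[W]\ge\rho M-\E[R]-\E[R\mid L^H=0]$.
\end{lemma}
\begin{proof}
We use the job-stationary version of the system. In it $a_0=0$, and the gaps $\eta_n=a_{n+1}-a_n$ are i.i.d.\ exponential and independent of the saturated system. Let $\ell_n=L^H(a_n-)$, so that $\ell_{n+1}=(\ell_n+G_n-\eta_n)^+$. Since Poisson arrivals see time averages, $(\ell_n,Y_{n-1})$ has the stationary law of $(L^H,Y)$.

Let $m=m(n)$ be the largest index $m\le n$ with $\ell_m=0$. It exists because the increments $G_i-\eta_i$ have negative long-run average. Then
\[
\ell_n=h(X_{n-1})-h(X_{m-1})-(a_n-a_m).
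\]
In the MSJ queue, job $m$ is scheduled from a state that is at least $a_m$, and hence at least $X_{m-1}-\max X_{m-1}+a_m$. By Lemma~\ref{lem:structure}(a), job $n$ starts no earlier than $t_n-\max X_{m-1}+a_m$. Its stationary waiting time therefore satisfies
\begin{align*}
W_n&\ge t_n-t_{m-1}-R_{m-1}-(a_n-a_m)\\
&=\ell_n+\xi_n-h(Y_{n-1})+h(Y_{m-1})-R_{m-1}\ \ge\ \ell_n-R_{n-1}-R_{m-1}.
\end{align*}
By Lemma~\ref{lem:pk}, $\E[\ell_n]=\rho M$. It remains to bound $\E[R_{m-1}]$.

Let $N=\min\{n\ge1:\ell_n=0\}$. By stationarity,
\[
\E[R_{m(0)-1}]=\sum_{n\ge0}\E[R_{-1};\,m(n)=0]=\E[R_{-1}N;\,\ell_0=0].
\]
Condition on the history before job $0$, on the event $\ell_0=0$. The partial sums $\sum_{0\le i<n}(\eta_i-G_i)$ have constant conditional drift $1/\lambda-\gamma$. They are negative for $0<n<N$. At $n=N$ the sum equals $\eta_{N-1}-\ell_{N-1}-G_{N-1}$, which has mean $1/\lambda$ by memorylessness. Optional stopping at $N\wedge n$ gives $(1/\lambda-\gamma)\E[N\wedge n]\le1/\lambda$.

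So the conditional mean of $N$ is at most $1/(1-\rho)$, whatever the value of $R_{-1}$. Since $\Prob(\ell_0=0)=1-\rho$, we conclude that $\E[R_{m(0)-1}]\le\E[R\mid L^H=0]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
By Lemma~\ref{lem:variance}, $M-\rho M=\ls\E[G^2]/2$. Lemmas~\ref{lem:upper} and~\ref{lem:lower} therefore give
\begin{equation}\label{eq:sandwich}
-\tfrac12\ls\E[G^2]-\E[R]-\E[R\mid L^H=0]\ \le\ \E[T]-M\ \le\ \E[S]+\gamma+\E[R\mid L^K=0].
\end{equation}
By Lemmas~\ref{lem:second} and~\ref{lem:residual}, the left side is at least $-(2+32+72)B$, and the right side is at most $(2+2+72)B$.

Now suppose that $S\le b$. Lemma~\ref{lem:stationary} gives $R\le b$. Hence $G_n\le R_{n-1}+S_n\le2b$, and so $\E[G^2]\le2b\gamma$. Each of the six terms in \eqref{eq:sandwich} is then at most $b$ in absolute value.
\end{proof}

\section{Extension: several resources}\label{sec:ext}

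Suppose that $\alpha$ is one of finitely many job classes. Let $\mathcal C$ be the set of vectors of class counts that can be in service together. Assume that $\mathcal C$ is finite, is closed under removing jobs, and contains every unit vector $e_i$. Jobs start in arrival order, each as soon as it fits. This includes jobs that need processors, memory and accelerators in class-dependent amounts. Define $\gamma$, $\ls$, $c^2$, $M$ and $B$ from the makespan as before.

\begin{theorem}\label{thm:multi}
With Poisson arrivals, i.i.d.\ jobs and $\E[S^2]<\infty$, the bounds of Theorem~\ref{thm:main} hold in this model, with the same constants.
\end{theorem}
\begin{proof}
Let $\kappa$ be the largest number of jobs that can run together. A state consists of a time $x_0$, before which no new job may start, and a sorted list of $\kappa$ times for each class. The list holds the $\kappa$ latest completion times of that class, raised to $x_0$ where they are smaller or missing. Let $n(x,u)$ count, for each class, the listed times that exceed $u$. Put
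\[
s_J(x)=\min\{u\ge x_0:\ n(x,u)+e_\alpha\in\mathcal C\}.
\]
To form $\Phi_J(x)$, first replace $x$ by $x\vee s_J(x)$. The smallest entry of the class-$\alpha$ list then equals $s_J(x)$. Add $S$ to that entry and sort the list.

The vector $n(x,u)$ is nondecreasing in $x$. It is right-continuous in $u$, and changes only at coordinates of $x$. Since $\mathcal C$ is closed under removing jobs, all parts of Lemma~\ref{lem:structure} follow. The proof of Theorem~\ref{thm:main} uses only that lemma and the fact that at most $k$ jobs run together. It applies with $\kappa$ in place of $k$.
\end{proof}

\section{Conclusion}

For the MSJ FCFS queue with Poisson arrivals, a finite second moment of the duration is exactly what is needed for a mean response time formula with bounded error. The error is at most a universal multiple of $B$, which depends only on the duration distribution and the stability threshold.

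Our proof needs monotonicity, so it does not cover the backfilling policies that \cite{reset} handles for phase-type durations. It also uses Poisson arrivals in both couplings and in the insertion lemma. Removing either restriction is open, as is finding closed forms for $\gamma$ and $c^2$ in general when no job needs all of the servers.

\begin{thebibliography}{99}
\small
\bibitem{bf95} F.~Baccelli and S.~Foss. On the saturation rule for the stability of queues. \emph{Journal of Applied Probability} 32(2), 1995.
\bibitem{bf04} F.~Baccelli and S.~Foss. Moments and tails in monotone-separable stochastic networks. \emph{Annals of Applied Probability} 14(2), 2004.
\bibitem{mjsre} F.~Baccelli, D.~Olliaro, M.~Ajmone Marsan and A.~Marin. The multiserver-job stochastic recurrence equation for cloud computing performance evaluation. arXiv:2601.20653, 2026.
\bibitem{brill} P.~H. Brill and L.~Green. Queues in which customers receive simultaneous service from a random number of servers: A system point approach. \emph{Management Science} 30(1), 1984.
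\bibitem{dimitrov} M.~Dimitrov. Single-server queueing system with Markov-modulated arrivals and service times. \emph{Pliska Studia Mathematica Bulgarica} 20, 2011.
\bibitem{falin} G.~Falin and A.~Falin. Heavy traffic analysis of M/G/1 type queueing systems with Markov-modulated arrivals. \emph{Top} 7, 1999.
\bibitem{filippopoulos} D.~Filippopoulos and H.~Karatza. An M/M/2 parallel system model with pure space sharing among rigid jobs. \emph{Mathematical and Computer Modelling} 45, 2007.
\bibitem{fk} S.~Foss and D.~Korshunov. On large delays in multi-server queues with heavy tails. \emph{Mathematics of Operations Research} 37(2), 2012.
\bibitem{gamarnik} D.~Gamarnik and D.~A. Goldberg. Steady-state $GI/G/n$ queue in the Halfin--Whitt regime. \emph{Annals of Applied Probability} 23(6), 2013.
\bibitem{gordin} M.~I. Gordin. The central limit theorem for stationary processes. \emph{Doklady Akademii Nauk SSSR} 188, 1969.
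\bibitem{ayhan} I.~Grosof and H.~Ayhan. Multiserver-job response time under multilevel scaling. arXiv:2505.04754, version of February 2026.
\bibitem{mams} I.~Grosof, Y.~Hong and M.~Harchol-Balter. Analysis of Markovian arrivals and service with applications to intermittent overload. arXiv:2405.04102, 2024.
\bibitem{reset} I.~Grosof, Y.~Hong, M.~Harchol-Balter and A.~Scheller-Wolf. The RESET and MARC techniques, with application to multiserver-job analysis. \emph{Performance Evaluation} 162, 2023. arXiv:2310.01621.
\bibitem{hong} Y.~Hong. An interpretable universal bound for multiserver queues via a leave-one-out technique. arXiv:2510.11015.
\bibitem{hongwang} Y.~Hong and W.~Wang. Sharp waiting-time bounds for multiserver jobs. arXiv:2109.05343, 2021.
\bibitem{last} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{li} Y.~Li and D.~A. Goldberg. Simple and explicit bounds for multiserver queues with $1/(1-\rho)$ scaling. arXiv:1706.04628.
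\bibitem{merlet} G.~Merlet. A central limit theorem for stochastic recursive sequences of topical operators. \emph{Annals of Applied Probability} 17(4), 2007.
\bibitem{wang} W.~Wang, Q.~Xie and M.~Harchol-Balter. Zero queueing for multi-server jobs. arXiv:2011.10521, 2020.
\end{thebibliography}

\appendix

\section{The potential, the stationary system, and blocks}\label{app:basic}

The first two proofs use only $\E[S]<\infty$.

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Let $u_n(x)=\E[\max X_n\mid X_0=x]$, where the recursion may start from any state. Each $u_n$ is nondecreasing and commutes with adding a scalar. Hence $|u_n(x)-u_n(0)|\le\|x\|_\infty$, and $u_n(x)/n\to\gamma$. Put
\[
h_m(x)=\frac1m\sum_{n<m}\big(u_n(x)-u_n(0)\big).
\]
These functions have the same two properties and vanish at $0$, so they are $1$-Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges pointwise to some $h$ with those properties.

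Since $u_{n+1}(x)=\E[u_n(\Phi_J(x))]$,
\[
\E[h_m(\Phi_J(x))]=h_m(x)+\frac{u_m(x)-u_0(x)}m.
\]
We have $|h_m(\Phi_J(x))|\le\|x\|_\infty+S$, so dominated convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stationary}]
Start empty. If $R_n>r$, then some job $j\le n$ has $S_j>r$ and $t_n-t_j\le S_j$. Choose $\delta>0$ with $q=\Prob(S\ge\delta)>0$. At most $k(s/\delta+1)$ jobs of duration at least $\delta$ can start in an interval of length $s$. Given $S_j$, the expected number of $n\ge j$ with $t_n-t_j\le S_j$ is therefore at most $(k(S_j/\delta+1)+1)/q$. Summing over $j$ gives
\[
\frac1n\sum_{i<n}\Prob(R_i>r)\le\frac1q\,\E\big[k(S/\delta+1)+1;\ S>r\big].
\]
The right side tends to $0$ as $r\to\infty$, which proves tightness. The map from $Y_{n-1}$ to $Y_n$ is continuous for each job. So every weak limit point is stationary, by the Krylov--Bogolyubov argument.

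In the stationary system, Lemma~\ref{lem:structure}(c) gives
\[
\max X_0=\max X_{-m}\vee\max_{-m<j\le0}(t_j+S_j).
\]
If no job attains $\max X_0$, then $R_{-m}=\max X_0-t_{-m}$ for every $m$. This is at least the makespan from empty of jobs $-m+1,\dots,0$, which tends to infinity in probability. The law of $R_{-m}$ does not depend on $m$, so this event has probability zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
Start empty. After a wide job all coordinates of the state are equal, so $h(X_n)=C_n$ at the end of each block. The lists of effective sizes in successive blocks are therefore i.i.d., and the first list sums to $D$. By \eqref{eq:G} and optional stopping,
\[
\E[D]=\gamma\E[N],\qquad \E[(D-\gamma N)^2]=\E\sum_{i\le N}(G_i-\gamma)^2.
\]
The second identity is valid because the sum is at most $2D^2+2\gamma^2N$, which is integrable. By the renewal-reward theorem, the quantity $v_n(0)/n$ in the proof of Lemma~\ref{lem:variance} converges to $\E[(D-\gamma N)^2]/\E[N]$. That proof shows that its limit is $\sigma^2$.
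\end{proof}

\section{The second moment is necessary}\label{app:moment}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Choose a need $\nu$ with $\E[S^2;\alpha=\nu]=\infty$. The \emph{reduced system} is the saturated system with $\nu$ servers removed. It starts from $x'=(0,\dots,0,\infty,\dots,\infty)$, which has $\nu$ infinite coordinates. The recursion and its monotonicity extend to such states. Write $X_n'$ and $t_n'$ for its states and start times.

\emph{Step 1: there is $\gamma'>\gamma$ with $\Prob(t_n'\ge\gamma'n)\to1$.}
If $\Prob(\alpha>k-\nu)>0$, then $t_n'$ is eventually infinite, and any $\gamma'$ works. Otherwise $m=\lfloor k/\nu\rfloor\ge2$. The reduced system is then an ordinary saturated system with $k-\nu$ servers, so $t_n'/n$ converges in $L^1$ to a constant. We show that this constant exceeds $\gamma$.

Give the same jobs to the reduced system and to the original system started empty. Let $d_n$ be the largest $d$ with $X_n+d\le X_n'$. By Lemma~\ref{lem:structure}(a), $d_n$ is nondecreasing and $t_{n+1}'-t_{n+1}\ge d_n$.

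By Lemma~\ref{lem:stationary}, there is $r_0$ such that $\sum_{i<n}\Prob(R_i\le r_0)\ge n/2$ for all $n$. Choose $s>0$ so that, with positive probability, a job has need $\nu$ and duration in $[s,(1+1/m)s]$. Choose an integer $r$ with
\[
\Big(\frac{rm}{m-1}-1\Big)s\ge r\Big(1+\frac1m\Big)s+r_0+1.
\]
Let $q>0$ be the probability that $rm$ consecutive jobs are all of this kind.

Suppose that $R_i\le r_0$ and that such a run follows job $i$. The original system can serve $m$ of these jobs at once, while the reduced system can serve only $m-1$. Hence
\[
X_{i+rm}\le\min X_i+r_0+r\Big(1+\frac1m\Big)s,\qquad
X_{i+rm}'\ge\min X_i'+\Big(\frac{rm}{m-1}-1\Big)s.
\]
So $d_{i+rm}\ge d_i+1$. It follows that $\E[d_{i+rm}-d_i]\ge q\,\Prob(R_i\le r_0)$. Summing over $i<n$ gives $rm\,\E[d_{n+rm}]\ge qn/2$. Since $\E[t_n]/n\to\gamma$, Step 1 follows.

\emph{Step 2: $\E[W]=\infty$ when $1/\gamma'<\lambda<\ls$.}
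Choose $\delta>0$ with $(1+\delta)/\lambda<\gamma'-\delta$. In the stationary MSJ queue, consider three independent events:
\begin{enumerate}[label=(\roman*)]
\item Some job $j$ with $-(1+\delta)n\le j\le-n$ has need $\nu$ and duration greater than $\gamma'n$.
\item When jobs $-n+1,\dots,0$ are fed to the reduced system from $x'$, job $0$ starts at time $\gamma'n$ or later.
\item $a_0-a_{-\lfloor(1+\delta)n\rfloor}\le(\gamma'-\delta)n$.
\end{enumerate}
The probabilities of (ii) and (iii) tend to $1$. Under (i), every state from job $j$ onward is at least $a_j+(x'\wedge\gamma'n)$. For any scalar $z$, we have $\Phi_J(x\wedge z)\ge\Phi_J(x)\wedge z$ and $s_J(x\wedge z)=s_J(x)\wedge z$. So under (i) and (ii), job $0$ starts no earlier than $a_j+\gamma'n$. With (iii) as well, it waits at least $\delta n$.

Let $q_n=\Prob(\alpha=\nu,\,S>\gamma'n)$. We have shown that, for all large $n$, $\Prob(W\ge\delta n)$ is at least a positive constant times $\min(1,nq_n)$. The choice of $\nu$ gives $\sum_nnq_n=\infty$, and hence $\E[W]=\infty$.
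\end{proof}

\section{The logarithm is necessary}\label{app:log}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
All implicit constants in this proof are absolute. We use the blocks of Section~\ref{sec:example}.

\emph{The prediction.} The block size $N$ is geometric with mean $k$. Given $N$, the makespan $D$ is a sum of independent exponentials, with rates $1$ and $i\wedge k$ for $1\le i<N$. Therefore
\[
\big|\E[D\mid N]-\ln k\big|\le2+|\ln(N/k)|+N/k,\qquad \Var(D\mid N)\le3+N/k^2.
\]
It follows that $d:=\E[D]=\ln k+O(1)$ and $\Var(D)=O(1)$. Also $d\ge1$. By Proposition~\ref{prop:blocks}, $\gamma=d/k\le1$ and
\begin{equation}\label{eq:Mlog}
(1-\rho)M=\frac\gamma2+\frac{\E[(D-dN/k)^2]}{2d}=\frac d2+O(1).
\end{equation}

\emph{The true value.} Let $A_n$ be the time between the arrivals of wide jobs $n-1$ and $n$, and let $D_n$ be the makespan of block $n$. The pairs $(A_n,D_n)$ are i.i.d., and $A_n$ is exponential with mean $m=d/\rho$. Let $\Theta_n$ be the stationary solution of
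\[
\Theta_n=Q_n+D_n,\qquad Q_n=(\Theta_{n-1}-A_n)^+.
\]
Explicitly, $\Theta_0=\sup_{j\le0}\{D_j+\sum_{j<i\le0}(D_i-A_i)\}$. This has all moments, because the walk has negative drift and the increments have exponential moments. Postponing each block until its wide job has arrived only delays jobs. So wide job $n$ has response time at most $\Theta_n$.

For a constant $\theta\ge0$, we have $\E[((\theta-A_n)^+)^2]=\theta^2-2m\,\E[(\theta-A_n)^+]$. Since $A_n$ is independent of $\Theta_{n-1}$, stationarity gives
\[
m\,\E[Q_n]=\E[Q_nD_n]+\tfrac12\E[D_n^2].
\]
The variable $D_n$ is independent of $\Theta_{n-1}$, and $|Q_n-\Theta_{n-1}|\le A_n$. By the Cauchy--Schwarz inequality, $\E[Q_nD_n]=d\,\E[Q_n]+O(m)$. Thus
\begin{equation}\label{eq:Qlog}
(1-\rho)\E[Q_n]=\frac{\rho d}2+O(1).
\end{equation}

Now consider a one-server job. The time since the preceding wide job arrived is exponential with mean $m$, and is independent of that job's $\Theta$. So the mean time spent waiting for that wide job to finish is at most $\E[Q_n]$. The further wait is at most $1/k$ times the total duration of the earlier jobs in the same block, which has mean at most $1$. Averaging over the two job types,
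\[
\E[T]\le\E[Q_n]+2+d/k\le\E[Q_n]+3.
\]
Combining this with \eqref{eq:Mlog} and \eqref{eq:Qlog} gives $M-\E[T]\ge d/2-O(1)/(1-\rho)$, as required.
\end{proof}

\end{document}
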